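# The Exact Price of Outliers in Robust Online Optimization: A Cube-Root Law and the Cost of an Unknown Path Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barik, Krishna and Tan bound the clean dynamic regret of strongly convex online optimization by $\mathcal O(\sqrt{VT}+k)$, where $k$ counts outliers and $V$ is the path length of the benchmark. We determine how far such bounds can be improved when the coefficient of $k$ is required to be optimal. For losses of quadratic growth on a ball, scaled so that this coefficient is $1$, the minimax regret for $1\ll V\ll k$ is
$$k+(3+o(1))\,(\pi V/4)^{2/3}k^{1/3}$$
in every dimension. For learners that know neither $k$ nor $V$, we find the entire Pareto frontier of the regret in excess of $k$, up to constants. Not knowing $V$ costs a factor $\Theta(T^{2/21})$ in this excess, whereas in standard dynamic regret it costs only a constant. Finally, for arbitrary convex domains and the full loss class of Barik et al., a two-point inequality characterizes exactly which costs per outlier are achievable.

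## 1 Introduction

A learner that follows a drifting target through a corrupted stream must decide, after each surprise, whether the target has moved or the observation is false. Reacting quickly makes outliers expensive, and reacting slowly makes drift expensive. This paper computes the exchange rate between the two.

**Online convex optimization (OCO) with outliers.** Van Erven et al. (2021) let an adversary corrupt $k$ of the $T$ rounds and score the learner only on the others. Barik et al. (2024) study a dynamic version, in which the learner competes with the minimizers of the clean losses and is not told $k$. Their algorithm LEARN, tuned to the path length $V$, has regret $\mathcal O(\sqrt{VT}+k)$ on bounded domains. They state a similar bound for unbounded domains and unknown $V$. The coefficient of $k$ in these bounds is exponential in the largest clean loss and grows with the size of the outliers.

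**The price of an outlier.** We call the coefficient of $k$ the *price*. If any constant price is acceptable, the square-root term is easy to remove on a bounded domain. Take squared distances on the unit ball and play the previous minimizer, as Yang et al. (2016) do without outliers. A clean round that follows a clean round costs at most twice the drift, and any other costs at most $4$, so the regret is at most $4k+2V+4$. The optimal price, however, is $1$. When outliers outnumber the drift, the price determines the leading term of the regret.

| Setting | Earlier bounds | This paper (upper and lower bounds) |
|---|---|---|
| Ball, $k$ and $V$ known | between $k/2$ and $4k+2V+4$ | $k+(3+o(1))(\pi V/4)^{2/3}k^{1/3}$ |
| Ball, only $V$ known | as above; also $\mathcal O(\sqrt{VT}+k)$ | $k+\Theta(T^{1/3}V^{2/3})$ |
| Ball, neither known | between $k/2$ and $4k+2V+4$ | $k+\Theta\big(\Delta+V\sqrt{T/(\Delta+V)}\big)$, with $\Delta$ chosen by the learner |
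| Unbounded, neither known | exponential price | exact set of achievable prices |

*Table 1: Clean dynamic regret. The first three rows use the normalization of Section 2.*

### 1.1 Main contributions

We address the following question.

> *What is the smallest price of an outlier, and how much regret must remain once that price is attained?*

1. **A cube-root law with its sharp constant.** Outliers and drift interact through a term of order $k^{1/3}V^{2/3}$, whose constant we determine (Theorem 3.2). In particular, no bound of the form $k+\mathcal O(1+V)$ is possible, even when $k$ and $V$ are known.
2. **The Pareto frontier for unknown path length.** Every learner's guarantee is dominated, up to constants, by a member of a one-parameter family, and every member is attained (Theorem 3.3). A term $\sqrt{VT}$ is unavoidable as soon as $V$ exceeds the learner's excess regret on static instances.
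3. **All achievable prices on general domains.** On an unbounded domain the price must depend on the benchmark. We give a necessary and sufficient condition on this dependence (Theorem 3.5).

The first two results concern losses of quadratic growth. The third covers the whole class of Barik et al.

**Related works.** The closest lower bound is that of van Erven et al. (2021), which equals $k/2$ in our units. We use the same two quadratic losses. Zhang and Cutkosky (2025) treat unbounded domains with a static comparator and a known corruption budget.

Against arbitrary comparators and without outliers, adapting to the path length costs a constant factor for convex losses (Zhang et al., 2018). For strongly convex losses, Baby and Wang (2022) obtain $\tilde{\mathcal O}(T^{1/3}V^{2/3})$ in fixed dimension without knowing $V$. The exponents agree with ours, but the benchmark differs: ours has regret $\mathcal O(1+V)$ when $k=0$. Second-order terms in mistake bounds, where every round is scored, are studied by Filmus et al. (2023). Pareto frontiers for other kinds of regret appear in Koolen (2013) and Cutkosky and Boahen (2017). Borrowed techniques are credited at the end of Section 3.

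## 2 Preliminaries and notation

Let $\Theta\subseteq\mathbb R^d$ be closed and convex. In round $t\in[T]$ the learner plays $\theta_t\in\Theta$ and then observes a non-negative, $m$-strongly convex loss $f_t$, with minimizer $\omega_t$ over $\Theta$. As in Barik et al., the (sub)gradients satisfy
$$\|\nabla f_t(\theta)\|\le G+L\|\theta-\omega_t\|\qquad(\theta\in\Theta),$$
where $G\geq0$ and $L\ge m>0$.

An *instance* is fixed in advance. It consists of the losses, a set $\mathcal S$ of clean rounds, and benchmark points $\theta_t^*\in\Theta$ with $\theta_t^*=\omega_t$ for $t\in\mathcal S$. The learner sees only the losses. We write
$$k=T-|\mathcal S|,\qquad V_T=\sum_{t<T}\|\theta_t^*-\theta_{t+1}^*\|,\qquad \mathfrak R=\sum_{t\in\mathcal S}\big(f_t(\theta_t)-f_t(\theta_t^*)\big).$$

Put $\ell(r)=Gr+Lr^2/2$. Integrating the gradient bound gives $f_t(\theta)-f_t(\omega_t)\le\ell(\|\theta-\omega_t\|)$, with equality for the admissible loss $\ell(\|\cdot-\omega_t\|)$. Our lower bounds use these losses, and our algorithms use $f_t$ only through $\omega_t$. We may therefore assume that
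$$\mathfrak R=\sum_{t\in\mathcal S}\ell(\|\theta_t-\omega_t\|).$$
By Jensen's inequality, replacing a randomized action by its mean does not increase expected regret. Lower bounds for deterministic learners thus hold for randomized ones.

**Normalization.** In Sections 3.1 and 3.2, $G=0$ and $\Theta$ is a ball of radius $D$. We set $D=1$ and $L=2$. To restore units, replace $V$ by $V/D$ and multiply regrets by $LD^2/2$. The *excess* is
$$\mathfrak R-k=\sum_{t=1}^Te_t,\qquad e_t=\begin{cases}\|\theta_t-\omega_t\|^2,&t\in\mathcal S,\\-1,&t\notin\mathcal S.\end{cases}$$

## 3 Robust online convex optimization at the optimal price

Both algorithms for the ball use a mirror descent subroutine, which we call the *tracker*. Its parameters satisfy $0<\epsilon\le\tau^2\le1/2500$ and $0<\kappa\le1$. Define
$$a(r)=\epsilon+\min(r,\tau)^2,\qquad F(r)=\frac1\kappa\int_0^r\frac{du}{a(u)},\qquad\Phi(X)=\int_0^{\|X\|}F^{-1}(u)\,du,$$
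$$M=F(1)\le\frac1\kappa\Big(\frac{\pi}{2\sqrt\epsilon}+\frac1{\tau^2}\Big).\tag{1}$$
The tracker starts at $X_1=0$ and proposes $z_t=\nabla\Phi(X_t)$. Given a vector $w_t$, it takes $X_{t+1}$ to be the projection of $X_t+w_t$ onto the ball of radius $M$. Thus $\|z_t\|\le1$. Near the origin, $\|z_t\|=\sqrt\epsilon\tan(\kappa\sqrt\epsilon\|X_t\|)$, so the tracker is slow at the center and accelerates away from it.

Write $\hat w=w/\|w\|$, choosing any unit vector if $w=0$, and set
$$b(z,w)^2=\epsilon+\min\Big\{\tau^2,\ \tfrac12\big(\|z\|^2+\langle z,\hat w\rangle^2\big)\Big\}.$$

### 3.1 Bounded domain

**Algorithm 1.** Start a tracker with $\kappa=1-25\tau$. In each round:

1. **Play** $\theta_t=z_t$.
2. **Observe** $v_t=\omega_t-z_t$.
3. **Update** the tracker with $w_t=(1+\mu_t)v_t$, where $\mu_t=\frac12(1-12\tau)\,b(z_t,v_t)^2$.

**Theorem 3.1.** *On every instance, Algorithm 1 satisfies $\mathfrak R\le(1+\epsilon)k+M(1+V_T)$. With $\tau=\epsilon^{1/6}$ and $\epsilon\to0$, we have $M\le\frac{\pi}{2\sqrt\epsilon}+\mathcal O(\epsilon^{-1/3})$.*

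This trade-off is optimal, including its constant. Let $\mathfrak R^*(k,V,T)$ be the minimax regret over instances with at most $k$ outliers and path length at most $V$, for a learner that knows $k$, $V$ and $T$.

**Theorem 3.2.** *As $V\to\infty$ and $V/k\to0$, uniformly in $d\ge1$ and $T\ge4k$,*
$$\mathfrak R^*(k,V,T)=k+(3+o(1))\Big(\frac{\pi V}{4}\Big)^{2/3}k^{1/3}.$$

### 3.2 Unknown path length via an expert framework

Fix $T\ge4$. The *profile* of a learner is
$$\mathcal E(V)=\sup\{\mathfrak R-k:\ \text{instances with }V_T\le V\},$$
where $k$ is the actual number of outliers, unknown to the learner. Define
$$\Gamma_\Delta(V)=\Delta+V\sqrt{\frac{T}{\Delta+V}}.$$

**Theorem 3.3.** *There are absolute constants $c_1,c_2>0$ such that the following hold in every dimension.*

*(a) If $\Delta>0$ and $\mathcal E(0)\le\Delta$, then $\mathcal E(V)\ge\frac1{230}V\sqrt{T/(\Delta+V)}$ for all $V\in[4,T]$.*

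*(b) For every learner there is $\Delta\in[T^{1/3},T]$ such that $\mathcal E(V)\ge c_1\Gamma_\Delta(V)$ for all $V\in[4,T]$.*

*(c) For every $\Delta\in[T^{1/3},T]$, Algorithm 2 has $\mathcal E(V)\le c_2\Gamma_\Delta(V)$ for all $V\ge0$.*

Algorithm 2 mixes the tracker with a second expert, Ader (Zhang et al., 2018). We use the following guarantee from that paper. Given $T$, Ader deterministically proposes points $u_t$ in the unit ball. For all vectors with $\|w_t\|\le2.1$, all $V\geq 0$, and all sequences $x_t$ in the ball of path length at most $V$,
$$\sum_{t\le n}\langle w_t,x_t-u_t\rangle=\mathcal O\big(\sqrt{T(1+V)}\big)\qquad(n\le T).\tag{2}$$
The case $n<T$ follows from the case $n=T$ by setting the later vectors to zero.

**Algorithm 2.** Run one copy of Ader throughout. In epoch $j=0,1,\dots$, let $W_j=2^j\Delta$ and $\bar p_j=\sqrt{W_j/T}$. Begin the epoch with weight $p_t=0$ and a fresh tracker with $\epsilon=W_j/(2500T)$, $\tau=1/50$ and $\kappa=1/100$. In each round:

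1. **Play** $\theta_t=(1-p_t)z_t+p_tu_t$.
2. **Update** both experts with $w_t=(1+\|\theta_t\|^2/20)(\omega_t-\theta_t)$.
3. **Reweight:** let $r_t=\langle w_t,u_t-z_t\rangle$, and let $p_{t+1}$ be the projection of $p_t+\bar p_jr_t/(4\sqrt T)$ onto $[0,\bar p_j]$.
4. **End the epoch** if the sum of its $r_t$ has reached $12\sqrt{TW_j}$.

**Corollary 3.4.** *For each $V\in[4,T]$, the best possible value of $\mathcal E(V)$ is $\Theta(T^{1/3}V^{2/3})$. No learner attains this for all $V$ at once:*
$$\inf_{\text{learners}}\ \sup_{4\le V\le T}\ \frac{\mathcal E(V)}{T^{1/3}V^{2/3}}=\Theta\big(T^{2/21}\big).$$

At the optimal price, then, the term $\sqrt{VT}$ of Barik et al. improves to $T^{1/3}V^{2/3}$ when $V$ is known, as it is in their bounded-domain theorem. When $V$ is unknown, it cannot be improved for any $V\in[4,T]$ above the learner's static excess.

### 3.3 Unbounded domain

Now let $G\ge0$, and let $\Theta$ be any closed convex set with at least two points. The learner may know $G$ and $L$, and we no longer normalize. The price becomes a function of the benchmark.

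**Theorem 3.5.** *For $c:\Theta\to(0,\infty)$, the following are equivalent.*

*(i) $c(x)\,c(y)\ge\ell(\|x-y\|/2)^2$ for all $x,y\in\Theta$.*

*(ii) For every $\varepsilon>0$, some learner that knows none of $k,V_T,T$ guarantees*
$$\mathfrak R\le(1+\varepsilon)\,\bar c\,k+C(1+V_T),\qquad \bar c=\max_tc(\theta_t^*),$$
*where $C$ depends on the instance only through $\bar c$ and $\mathfrak D=\max_t\|\theta_t^*\|$.*

*(iii) For every $\varepsilon>0$, there are learners, one for each horizon, such that for every fixed $x$ all instances with $\theta_t^*\equiv x$ satisfy $\mathfrak R\le(1+\varepsilon)c(x)k+o(T)$.*

On a bounded domain, the best constant price is therefore $\ell(\operatorname{diam}\Theta/2)$. On $\mathbb R^d$, a price $c_0$ at the origin forces $c(x)\ge\ell(\|x\|/2)^2/c_0$. The function
$$c(x)=\big(c_0+\ell(\|x\|/2)\big)^2/c_0\tag{3}$$
satisfies (i), equals $c_0$ at the origin, and is asymptotic to this lower bound as $\|x\|\to\infty$. So the exponential price of Barik et al. can be made quadratic in the loss scale and independent of the size of the outliers, and quadratic growth is necessary.

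**An overview of proof techniques.** On the ball, an outlier costs the full price only when the learner is near the center. At $z$ there is a saving of order $\|z\|^2$, which pays for a step size of order $\epsilon+\|z\|^2$. Crossing the ball then costs about $\int dz/(\epsilon+z^2)\approx\pi/\sqrt\epsilon$. The adversary mirrors this. It shows fair coin flips and couples them to the benchmark so that the posterior mean $q$ moves in steps of $\epsilon+q^2$. Algorithm 2 places a small stake on the fast expert and uses any winnings to pay for a larger $\epsilon$.

Building an adversary from its posterior martingale is the splitting method of Aumann and Maschler (1995). The variation of that martingale is the classical tool for error terms in repeated games (Zamir, 1971; Mertens and Zamir, 1977). Our mirror descent analysis follows the pattern of Herbster and Warmuth (2001). Cautious mixing with a baseline is in the spirit of Even-Dar et al. (2008) and Kapralov and Panigrahy (2011). Theorem 3.5 uses an implicit update (Kulis and Bartlett, 2010).

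## 4 Conclusion and future work

At the optimal price, outliers and drift interact through a cube-root term, and not knowing the path length has a polynomial cost. Two questions remain open. For $G>0$ and for general domains we have determined the price but not the second-order term. Also, our algorithms use the minimizer of each revealed loss, and we do not know whether one gradient per round gives the same constants.

## Appendix A. Bounds for the Tracker

**Lemma A.1.** *Suppose $\|w_t\|\le2.1$, and the points $x_t$ lie in the unit ball and have path length at most $V$. Then*
$$\sum_t\langle w_t,x_t-z_t\rangle\le M(1+V)+\frac{\kappa}{2(1-6\tau)^2}\sum_tb(z_t,w_t)^2\|w_t\|^2.$$

*Proof.* The function $\Phi$ is $C^2$. Let $z=\nabla\Phi(X)$ and $r=\|z\|$. The Hessian at $X$ has eigenvalue $\kappa a(r)$ along $z$ and $r/F(r)$ in orthogonal directions. At $X=0$ it equals $\kappa\epsilon I$.

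The number $r/F(r)$ is $\kappa$ times the harmonic mean of $a$ on $[0,r]$. Bounding this by the arithmetic mean gives $r/F(r)\le\kappa(\epsilon+\min\{\tau^2,r^2/2\})$. Hence, for every $w$,
$$\hat w^\top\nabla^2\Phi(X)\hat w\le\kappa\,b(z,w)^2,\qquad\|\nabla^2\Phi(X)\|\le2\,b(z,w)^2.$$

Let $\beta(s)=b(\nabla\Phi(X+s\hat w),w)$. Since $b(\cdot,w)$ is $1$-Lipschitz, $|\beta'|\le2\beta^2$ almost everywhere. Therefore $1/\beta(s)\ge1/\beta(0)-2s$. As $\beta(0)\le\sqrt2\tau$, we get $\beta(s)\le\beta(0)/(1-6\tau)$ for $0\le s\le2.1$.

For $\|x\|\le1$, put $U_x(X)=\Phi(X)-\langle x,X\rangle$. Taylor's theorem gives
$$U_x(X_t+w_t)-U_x(X_t)\le\langle w_t,z_t-x\rangle+\frac{\kappa\,b(z_t,w_t)^2\|w_t\|^2}{2(1-6\tau)^2}.$$
The projection does not increase $U_x$, because its radial derivative is at least $F^{-1}(\|X\|)-1\ge0$ when $\|X\|\ge M$. On the ball of radius $M$ we have $U_x\ge-M$ and $|U_x-U_{x'}|\le M\|x-x'\|$. Sum over $t$ with $x=x_t$ and use $U_x(0)=0$. ∎

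**Lemma A.2.** *Let $x,y,z$ lie in the unit ball. Put $v=y-z$, $\rho=\|v\|$, $\zeta=\langle z,\hat v\rangle$ and $P=\rho(1+\zeta)$. Then $\langle v,z-x\rangle\le P$, and*
$$P\le1-\tfrac12\|z\|^2,\qquad P\le1-\tfrac12(1-\|z\|)(\|z\|^2+\zeta^2).$$

*Proof.* The first claim follows from $-\langle v,x\rangle\le\rho$. Next, $1\ge\|y\|^2=\|z\|^2+2\rho\zeta+\rho^2$ gives $P\le1-\frac12\|z\|^2-\frac12(1-\rho)^2$.

With $\chi=\|z\|^2-\zeta^2$, the same constraint reads $(\rho+\zeta)^2\le1-\chi$. Hence $\rho\le1-\zeta-\chi/2$, and
$$P\le1-\zeta^2-(1+\zeta)\chi/2\le1-(1-\|z\|)(\zeta^2+\chi/2).\qquad∎$$

### A.1 Proof of Theorem 3.1

Write $\rho_t=\|v_t\|$. We have $\mu_t\le\tau^2$, so $\|w_t\|\le2.1$ and
$$\kappa(1+\mu_t)^2\le(1-25\tau)(1+3\tau^2)\le1-24\tau\le(1-12\tau)(1-6\tau)^2.$$
The $t$-th quadratic term in Lemma A.1 is therefore at most $\mu_t\rho_t^2$, and
$$\sum_t\Big[(1+\mu_t)\langle v_t,\theta_t^*-z_t\rangle-\mu_t\rho_t^2\Big]\le M(1+V_T).$$
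On a clean round the bracket equals the loss $\rho_t^2$. On an outlier round, dropping indices and using Lemma A.2, it is at least $-[P+\mu(P+\rho^2)]$. It remains to show that $P+\mu(P+\rho^2)\le1+\epsilon$. Let $r=\|z\|$.

- If $r\ge4\tau$, then $P\le1-8\tau^2$ and $\mu(P+\rho^2)\le5\tau^2$.
- If $r\le4\tau$, then $P+\rho^2\le2(1+r)^2$ and $(1-12\tau)(1+r)^2\le(1-3r)(1+r)^2\le1-r$. Hence $\mu(P+\rho^2)\le(1-r)\big(\epsilon+\frac12(r^2+\zeta^2)\big)$. Add the last inequality of Lemma A.2.

The estimate for $M$ follows from (1). ∎

## Appendix B. The Minimax Regret in a Bounded Domain

We prove Theorem 3.2. Throughout, $\epsilon=(\pi V/4k)^{2/3}\to0$, so that
$$\epsilon k=\frac{\pi V}{4\sqrt\epsilon}=\Big(\frac{\pi V}4\Big)^{2/3}k^{1/3}.$$
Theorem 3.1 gives $\mathfrak R^*\le k+(3+o(1))\epsilon k$. The rest of this appendix proves the lower bound.

### B.1 Sign instances

We place all minimizers and benchmark points at the two ends of a diameter. Projecting actions onto this diameter reduces every loss, so we may take $d=1$. Write $\omega_t=\sigma_t$ and $\theta_t^*=s_t$, both in $\{\pm1\}$, and declare round $t$ clean exactly when $s_t=\sigma_t$. Then
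$$e_t=s_t\sigma_t-(s_t+\sigma_t)\theta_t+\tfrac12(1+s_t\sigma_t)\theta_t^2.\tag{4}$$

### B.2 One phase

Fix a small $\delta>0$ and assume $\epsilon\le\delta^2$. Below, $\mathcal O(\cdot)$ hides absolute constants, and $o(\cdot)$ refers to the limit in the theorem with $\delta$ fixed.

Let $\gamma(q)=\epsilon+q^2$. A *phase* starts in state $q=0$. In each round, draw a fair sign $\sigma$ and move to $q'=q+\sigma\gamma(q)$. If $|q'|\ge\delta$, also toss a private coin, which replaces $q'$ by $\operatorname{sign}(q')$ with probability $|q'|$ and by $0$ otherwise. The phase ends when the state is $\pm1$. This final value is the benchmark $s_t$ for every round of the phase.

Let $q_t$ be the state at the start of round $t$, and let $\gamma_t=\gamma(q_t)$. For $j\in\{0,1\}$, let $Y_j$ be the sum of $\gamma_t^{\,j}$ over one phase. In particular, $Y_0$ is the length of the phase.

**Lemma B.1.** *Let $A_0=\frac\pi2\epsilon^{-3/2}$ and $A_1=\pi\epsilon^{-1/2}$. Then $\mathbb EY_j=(1+\mathcal O(\delta)+o(1))A_j$ and $\mathbb EY_j^2=\mathcal O(A_j^2)$.*

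*Proof.* Let $\Psi_j$ be the even convex function with $\Psi_j(0)=\Psi_j'(0)=0$ and $\Psi_j''=2\gamma^{j-2}$. Then $\int_0^\infty\Psi_j''=A_j$, so $0\le\Psi_j\le A_j$ on $[-1,1]$. The ratio $\Psi_j'(u)/A_j$ depends only on $u/\sqrt\epsilon$ and increases to $1$. Hence $\Psi_j(u)=(1-o(1))A_ju$ uniformly on $[\delta,1]$.

The function $\sqrt\gamma$ is $1$-Lipschitz, and a fair step has length $\gamma_t\le\sqrt2\delta\sqrt{\gamma_t}$. So $\gamma$ varies by a factor $1+\mathcal O(\delta)$ along the step. By Taylor's theorem, the step raises $\Psi_j$ by $(1+\mathcal O(\delta))\gamma_t^{\,j}$ in conditional expectation. A private toss raises it by $|q'|\Psi_j(1)-\Psi_j(q')$, which lies between $0$ and $o(A_j)|q'|$.

Since $\Psi_j$ is bounded by $A_j$, the expected remaining part of $Y_j$ is $\mathcal O(A_j)$ from every state. Thus the phase ends almost surely. Also, $Y_j^2\le2\sum_t\gamma_t^{\,j}\sum_{u\ge t}\gamma_u^{\,j}$ gives $\mathbb EY_j^2=\mathcal O(A_j^2)$.

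The sum of $|q'|$ over the private tosses has expectation $1$, because $|q'|$ is the conditional probability that the toss ends the phase. Optional stopping now yields $\Psi_j(1)=(1+\mathcal O(\delta))\mathbb EY_j+o(A_j)$. ∎

Run independent phases one after another, and let $\mathcal F_t$ be generated by all coins before round $t$. Within a phase the state is a bounded martingale, so $\mathbb E[s_t\mid\mathcal F_t,\sigma_t]=q_t+\sigma_t\gamma_t$. The action $\theta_t$ is $\mathcal F_t$-measurable. By (4),
$$\mathbb E[e_t\mid\mathcal F_t]=\gamma_t-q_t\theta_t+\tfrac12(1+\gamma_t)\theta_t^2\ \ge\ \gamma_t-\tfrac12q_t^2=\tfrac12(\gamma_t+\epsilon).\tag{5}$$

### B.3 Meeting the budgets

Define two counters at the end of round $t$.

- $N_t$ is the sum, over all phases begun so far, of the number of occurrences up to round $t$ of the more frequent sign $\sigma$ in that phase.
- $\Sigma_t$ is the number of benchmark changes between consecutive completed phases.

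Both are $\mathcal F_{t+1}$-measurable and increase by $0$ or $1$ in each round. Let $\nu$ be the first round at which $N_t=k$ or $\Sigma_t=\lfloor V/2\rfloor-2$. Since $N_t\ge t/2$, we have $\nu\le2k$. The instance has three parts.

1. Use the first $\nu$ rounds of the process. The benchmark of an unfinished phase is determined by its continuation, which is never shown. These rounds contain $K\le N_\nu\le k$ outliers.
2. For $2(k-K)$ further rounds, choose $\sigma_t$ with $\sigma_t\theta_t\le0$, and take a majority sign of these rounds as their benchmark. This adds at most $k-K$ outliers and at least $k-K$ regret.
3. Fill the remaining rounds with clean rounds at the last benchmark.

The learner is deterministic, so each outcome of the coins gives a fixed instance. It has at most $k$ outliers and path length at most $2(\Sigma_\nu+2)\le V$. Its first two parts take at most $4k\le T$ rounds. As $\{\nu\ge t\}\in\mathcal F_t$, inequality (5) gives
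$$\mathbb E\mathfrak R\ge k+\mathbb E\sum_{t\le\nu}e_t\ge k+\tfrac12\,\mathbb E\sum_{t\le\nu}(\gamma_t+\epsilon).\tag{6}$$

Let $J=\lfloor(1-C\delta)V\rfloor$ for a large absolute constant $C$, and consider the counters at the end of phase $J$.

The counter $\Sigma$ has distribution $\mathrm{Bin}(J-1,\frac12)$, so it is below its threshold with probability $1-o(1)$.

A phase whose signs sum to $S$ contributes $(Y_0+|S|)/2$ to $N$. Wald's identity gives $\mathbb E|S|\le\sqrt{\mathbb EY_0}=o(A_0)$. Apply Markov's inequality to the terms $|S|$, and Chebyshev's inequality with Lemma B.1 to the terms $Y_0$. With probability $1-o(1)$,
$$N\le(1+\mathcal O(\delta))JA_0/2<k,$$
where the last step uses $VA_0=2k$ and the choice of $C$.

Hence, with probability $1-o(1)$, the first $J$ phases end before $\nu$. Let $Z$ be the sum of $\frac12(Y_1+\epsilon Y_0)$ over these phases. Lemma B.1 gives $\mathbb EZ^2=\mathcal O((\mathbb EZ)^2)$, so by Cauchy–Schwarz the exceptional event contributes $o(\mathbb EZ)$ to $\mathbb EZ$. The summands on the right of (6) are positive, and therefore
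$$\mathbb E\mathfrak R-k\ge(1-o(1))\mathbb EZ\ge(1-\mathcal O(\delta)-o(1))\frac{3\pi V}{4\sqrt\epsilon}.$$
Some fixed instance has regret at least $\mathbb E\mathfrak R$. Letting $\delta\to0$ completes the proof. ∎

## Appendix C. The Frontier for Unknown Path Length

### C.1 Proof of Theorem 3.3(a) and (b)

Use sign instances with independent fair signs $\sigma_t$. The actions depend only on these signs, so their law does not depend on how the benchmark is chosen.

First let $s_t\equiv s$, an independent fair sign. Then (4) gives $\mathbb Ee_t=\frac12\mathbb E\theta_t^2$, so
$$\sum_t\mathbb E\theta_t^2\le2\Delta.$$

Let $J=\lfloor V/4\rfloor\ge V/8$. Suppose first that $16\Delta\le T$, and set $n=\lfloor T/\max(16\Delta,J)\rfloor\ge1$. There are at least $\max(J,T/(2n))$ disjoint blocks of $n$ consecutive rounds. Select the $J$ blocks with the smallest values of $\sum\mathbb E\theta_t^2$. Over these blocks,
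$$\sum\mathbb E\theta_t^2\le4Jn\Delta/T,\qquad\text{so}\qquad\sum\mathbb E|\theta_t|\le2Jn\sqrt{\Delta/T}\le J\sqrt n/2.$$

In each selected block, let the benchmark be a majority sign of the block. Elsewhere keep $s$. The path length is at most $4J\le V$.

Outside the selected blocks, $\mathbb Ee_t\ge0$. Inside them, (4) and $\mathbb E[\sigma_t\theta_t]=0$ give $\mathbb Ee_t\ge\mathbb E[s_t\sigma_t]-\mathbb E|\theta_t|$. By Khintchine's inequality, a sum of $n$ fair signs has expected absolute value at least $\sqrt{n/2}$. Therefore
$$\mathcal E(V)\ge J\big(\sqrt{n/2}-\sqrt n/2\big)\ge J\sqrt n/5.$$
Since $n\ge T/(32(\Delta+V))$, this proves (a) when $16\Delta\le T$.

With blocks of length one, each selected round has $\mathbb Ee_t=1+\mathbb E\theta_t^2$. So $\mathcal E(V)\ge J$ always holds, which proves (a) when $16\Delta>T$.

For (b), put $\Delta_0=\mathcal E(4)\in[1,4T]$. The profile is non-decreasing, so (a) applies with $\Delta_0$ and gives $\mathcal E(V)=\Omega(\Gamma_{\Delta_0}(V))$ on $[4,T]$. Taking $V=4$ in (a) shows that $\Delta_0=\Omega(T^{1/3})$. Moving $\Delta_0$ into $[T^{1/3},T]$ thus changes $\Gamma_{\Delta_0}$ by at most a constant factor. ∎

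### C.2 Proof of Theorem 3.3(c)

We have $\|w_t\|\le2.1$ and $|r_t|\le4.2$. Epoch $j$ can end only if $12\sqrt{TW_j}\le4.2T$, which implies $W_{j+1}\le T$. So every epoch has $1\le W_j\le T$, and its parameters are admissible.

Let $\rho_t=\|\omega_t-\theta_t\|$. In every round,
$$e_t\le\langle w_t,\theta_t^*-\theta_t\rangle-\tfrac1{20}\|\theta_t\|^2\rho_t^2=\langle w_t,\theta_t^*-z_t\rangle-p_tr_t-\tfrac1{20}\|\theta_t\|^2\rho_t^2.\tag{7}$$
On a clean round the inequality is an equality. On an outlier round, Lemma A.2 gives $\langle w_t,\theta_t^*-\theta_t\rangle\ge-1+\frac9{20}\|\theta_t\|^2$, and $\rho_t^2\le4$.

Let $E_j$ and $Q_j$ be the sums of $e_t$ and $r_t$ over epoch $j$, and let $Q_j^+=\max(Q_j,0)$. The weight $p_t$ follows projected gradient ascent with step $\eta=\bar p_j/(4\sqrt T)$. Comparing with the fixed weights $0$ and $\bar p_j$, the standard bound gives
$$\sum_{t\in\text{epoch }j}p_tr_t\ge\bar p_jQ_j^+-\frac{\bar p_j^2}{2\eta}-\frac{\eta\,(4.2)^2\,T}2\ge\bar p_jQ_j^+-5W_j.$$

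We bound $E_j$ in two ways. Since $\|z_t-\theta_t\|\le2\bar p_j$, the $t$-th quadratic term of Lemma A.1 is at most
$$\tfrac1{100}\rho_t^2(\epsilon+\|z_t\|^2)\le\tfrac1{100}\rho_t^2\big(\epsilon+2\|\theta_t\|^2+8\bar p_j^2\big)\le\tfrac1{20}\|\theta_t\|^2\rho_t^2+W_j/T.$$
Thus (1), (7) and Lemma A.1 give
$$E_j\le\mathcal O\big((1+V)\sqrt{T/W_j}\big)+6W_j-\bar p_jQ_j^+.\tag{8}$$
Alternatively, substitute $\langle w_t,\theta_t^*-z_t\rangle=\langle w_t,\theta_t^*-u_t\rangle+r_t$ in (7). Since $Q_j\le12\sqrt{TW_j}+4.2$,
$$E_j\le\sum_{t\in\text{epoch }j}\langle w_t,\theta_t^*-u_t\rangle+\mathcal O\big(\sqrt{TW_j}\big)+6W_j-\bar p_jQ_j^+.\tag{9}$$

Every epoch except possibly the last has $\bar p_jQ_j\ge12W_j=6W_{j+1}$. Hence $\sum_j(6W_j-\bar p_jQ_j^+)\le6\Delta$.

If $V<\Delta$, use (8) in every epoch. The total is $\mathcal O(\Delta+(1+V)\sqrt{T/\Delta})$, and $\sqrt{T/\Delta}\le\Delta$ because $\Delta\ge T^{1/3}$.

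If $V\ge\Delta$, use (9) for the epochs with $W_j\le V$ and (8) for the others. The former make up an initial segment of the rounds, so (2) applies to them. Both remaining series are geometric, and the total is $\mathcal O(\Delta+\sqrt{TV})$.

In both cases the excess is $\mathcal O(\Gamma_\Delta(V))$. ∎

### C.3 Proof of Corollary 3.4

Let $\Delta^*=T^{1/3}V^{2/3}\ge V$. Then $\Gamma_{\Delta^*}(V)\le2\Delta^*$. For every $\Delta$, either $\Delta\ge\Delta^*$ or $\Delta+V\le2\Delta^*$, so $\Gamma_\Delta(V)\ge\Delta^*/\sqrt2$. With Theorem 3.3, this proves the first claim.

For the second,
$$\sup_{4\le V\le T}V^{-2/3}\Gamma_\Delta(V)=\Theta\big(\Delta+T^{1/2}\Delta^{-1/6}\big),$$
since the two terms of $V^{-2/3}\Gamma_\Delta(V)$ peak at $V=4$ and at $V=\Theta(\Delta)$ respectively. The minimum over $\Delta$ is $\Theta(T^{3/7})$, and $\frac37-\frac13=\frac2{21}$. ∎

## Appendix D. Achievable Prices in an Unbounded Domain

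We prove Theorem 3.5. Let $h=\sqrt\ell$. It is increasing, vanishes at $0$, and is concave, being the geometric mean of $r$ and $G+Lr/2$. Hence $h$ is subadditive and $h(r)/r$ is non-increasing.

The function (3) satisfies (i): with $A=h(\|x\|/2)$ and $B=h(\|y\|/2)$,
$$\sqrt{c(x)c(y)}=c_0+A^2+B^2+A^2B^2/c_0\ge(A+B)^2\ge\ell(\|x-y\|/2).$$
The implication (ii) ⇒ (iii) is immediate.

### D.1 Proof that (iii) implies (i)

Fix $x\ne y$, and choose $p$ with $(1-p)/p=\sqrt{c(y)/c(x)}$. Independently in each round, let $\omega_t=x$ with probability $p$ and $\omega_t=y$ otherwise. Put $\bar\theta=\frac1T\sum_t\mathbb E\theta_t$.

Take benchmark $x$, with the rounds showing $x$ as the clean ones. Then $\mathbb Ek=(1-p)T$, and Jensen's inequality gives $\mathbb E\mathfrak R\ge pT\ell(\|\bar\theta-x\|)$. Hence
$$\ell(\|\bar\theta-x\|)\le(1+\varepsilon)\sqrt{c(x)c(y)}+o(1).$$
Benchmark $y$ gives the same bound for $\ell(\|\bar\theta-y\|)$. One of the two distances is at least $\|x-y\|/2$. Let $T\to\infty$ and then $\varepsilon\to0$. ∎

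### D.2 Proof that (i) implies (ii)

Fix two distinct points of $\Theta$. Every point is at least half their distance from one of them, so (i) implies $c_{\min}=\inf c>0$. Assume $\varepsilon<1$. Choose $r_0$ and $\alpha$ such that
$$\ell(r_0)=\varepsilon c_{\min},\qquad\frac{\alpha h(r_0)}{r_0\sqrt{c_{\min}}}=1-(1+\varepsilon)^{-1/2}.$$
The learner starts at a fixed $\theta_1$. With $\rho_t=\|\theta_t-\omega_t\|$, it moves along the segment towards $\omega_t$ until the remaining distance $\rho_t'$ satisfies
$$\rho_t-\rho_t'=\alpha h(\rho_t')/\sqrt{c(\omega_t)}.$$
The analysis uses the convex potential $H(r)=\int_0^rh$.

**Effect of an arbitrary round.** We claim that, for every $x\in\Theta$,
$$H(\|\theta_{t+1}-x\|)-H(\|\theta_t-x\|)\le\alpha\sqrt{c(x)}.\tag{10}$$
We may assume the learner moves. Let $n$ be the unit direction of the move, $r=\|\theta_{t+1}-x\|$ and $\chi=\langle n,\theta_{t+1}-x\rangle\le r$. If $\chi\le0$, the distance to $x$ has not increased. Otherwise convexity bounds the left side of (10) by
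$$\frac{h(r)}r\,\chi\,(\rho_t-\rho_t')\le\frac{\alpha\,h(\chi)h(\rho_t')}{\sqrt{c(\omega_t)}}.$$
Now $\chi+\rho_t'=\langle n,\omega_t-x\rangle\le\|\omega_t-x\|$. By the AM–GM inequality, concavity of $h$ and (i),
$$h(\chi)h(\rho_t')\le\ell(\|\omega_t-x\|/2)\le\sqrt{c(x)c(\omega_t)}.$$
This proves (10).

**Progress on clean rounds.** For $t\in\mathcal S$,
$$H(\rho_t)-H(\rho_t')\ge h(\rho_t')(\rho_t-\rho_t')\ge\alpha\,\ell(\rho_t')/\sqrt{\bar c}.$$
List the clean rounds as $t_1<t_2<\cdots$. Let $k_i$ count the outliers between $t_i$ and $t_{i+1}$, and let $d_i=\|\omega_{t_{i+1}}-\omega_{t_i}\|$. Then $\sum_i d_i\le V_T$ and $\sum_i d_i^2\le2\mathfrak DV_T$. By (10) with $x=\omega_{t_i}$ and convexity,
$$H(\rho_{t_{i+1}})\le H(\rho_{t_i}')+k_i\alpha\sqrt{\bar c}+h(\rho_{t_{i+1}})\,d_i.$$
Before $t_1$, apply (10) with $x=\omega_{t_1}$. Telescoping and Cauchy–Schwarz give
$$\sum_{t\in\mathcal S}\ell(\rho_t')\le\bar c\,k+\frac{\sqrt{\bar c}}\alpha\Big(H(\|\theta_1\|+\mathfrak D)+\sqrt{2\mathfrak DV_T\mathfrak R}\Big).\tag{11}$$

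**From $\rho_t'$ to $\rho_t$.** If $\rho_t\ge r_0$, the choice of $\alpha$ gives $\rho_t'\ge(1+\varepsilon)^{-1/2}\rho_t$, and so $\ell(\rho_t)\le(1+\varepsilon)\ell(\rho_t')$. With $g(r)=\ell(\min(r,r_0))$, we therefore have in all cases
$$\ell(\rho_t)\le(1+\varepsilon)\ell(\rho_t')+g(\rho_t)-g(\rho_t').$$
The difference $g(\rho_{t_{i+1}})-g(\rho_{t_i}')$ is at most $\ell'(r_0)d_i$ if $k_i=0$, and at most $\varepsilon c_{\min}$ in any case. Hence
$$\mathfrak R\le(1+\varepsilon)\sum_{t\in\mathcal S}\ell(\rho_t')+\varepsilon\bar c\,(k+1)+\ell'(r_0)V_T.$$
Insert (11), and bound the resulting square-root term by $\varepsilon\mathfrak R+C'V_T$ using the AM–GM inequality. This yields
$$\mathfrak R\le\frac{1+2\varepsilon}{1-\varepsilon}\,\bar c\,k+C(1+V_T),$$
where $C$ depends on the instance only through $\bar c$ and $\mathfrak D$. Rescaling $\varepsilon$ proves (ii). ∎
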